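\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\floatname{algorithm}{Protocol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PA}{{\cal P}_1}
\newcommand{\PB}{{\cal P}_2}
\newcommand{\COT}{C_{\mathtt{OT}}}
\newcommand{\dvar}{d_{\mathtt{var}}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\even}{\mathrm{even}}
\newcommand{\Bb}{\overline{B}}

\begin{document}

\title{A Simple Proof of Lower Bounds on Oblivious Transfer Capacity of the BSC Using Hamming Syndromes and a Stopping Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the oblivious transfer (OT) capacity of the binary symmetric channel (BSC) when the adversary is passive. Suda and Watanabe bounded it from below by recursively emulating generalized erasure channels, and concluded that it has infinite slope at crossover probability zero. Their proof, like a later one by Koyama and Watanabe, goes through information reconciliation and privacy amplification. In this paper, we give a simpler proof based on two ideas: (i) on a block of $2^s$ channel uses with an odd number of errors, the Hamming syndrome of the noise is exactly uniform, so it acts as a one-time pad; (ii) the recursion can be replaced by a stopping rule inside one block. The first idea yields the infinite slope from the channel coding theorem alone, with perfect privacy for both parties. The second yields the entire polarization bound of Suda and Watanabe from a single wiretap code. We also recover their explicit formula and their refinement for block length four. We do not claim to improve the best known rates.
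\end{abstract}

\section{Introduction} \label{sec:intro}

Secure computation \cite{Yao} asks two parties to evaluate a function of their inputs while revealing nothing else. Oblivious transfer (OT) suffices for every such task \cite{Kilian}, and a noisy channel suffices for OT \cite{CK}. The number of OT bits obtainable per channel use is the OT capacity, defined by Nascimento and Winter \cite{NW}. Ahlswede and Csisz\'ar \cite{AC} gave a general upper bound, later sharpened in \cite{RP}, and a protocol for generalized erasure channels (GECs).

In this paper, we consider the OT capacity $\COT(q)$ of the binary symmetric channel (BSC) with crossover probability $q$, for passive adversaries. It is at most the binary entropy $h(q)$ \cite{AC}, whose slope at $q=0$ is infinite, whereas the lower bounds in \cite{AC,SWY} have finite slope there. Suda and Watanabe \cite{SW} resolved this discrepancy. They used the polar transform to emulate a sequence of GECs, ran the protocol of \cite{AC} on each, and evaluated the first term of the resulting bound to prove
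\begin{align} \label{eq:slope}
\lim_{q\downarrow 0} \frac{\COT(q)}{q} = \infty.
\end{align}

Two recent works give sharper forms of \eqref{eq:slope}. Mergen \cite{Mergen} obtained the rate $h(q)-O(q)$ by interactive parity checks.\footnote{Our account of \cite{Mergen} relies on the description in \cite{KW}.} Koyama and Watanabe \cite{KW} obtained $h(2q(1-q))-h(q)$ by an argument in which the receiver adds artificial noise, the parties exchange linear hashes, the sender decodes two candidate sequences, and both candidates are hashed into keys. Their bound is compared with those of \cite{SW} numerically. In both \cite{SW} and \cite{KW}, the receiver first acquires partial information about the pad for the unchosen string. This information must be quantified and then removed by privacy amplification.

We simplify the proof by two ideas. The first is to use a pad about which the receiver has no information to begin with. Consider the $s$-bit Hamming syndrome of the noise on $2^s$ channel uses. If the number of errors is odd, it is exactly uniform. If the number is even and $q$ is small, it is almost always zero. Thus one error erases $s$ bits completely, and \eqref{eq:slope} follows by using an ordinary error-correcting code. The proof (Section \ref{sec:hamming}) needs no universal hashing, no reconciliation, no leakage estimate, and no earlier result on OT.

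The second idea is to run the recursion of \cite{SW} inside each block before any decoding takes place. All rounds then merge into one pair of memoryless channels, and one wiretap code gives the entire polarization bound (Section \ref{sec:stopping}). No relabeling, abort event, or composition of OT protocols has to be handled. The explicit formula of \cite{SW} turns out to be a telescoping sum.

Several ingredients are borrowed. Hiding the choice bit by balancing good and bad positions goes back to \cite{CK,AC}. The use of a long parity check as an erasure flag, the successive disclosure of parities, and the stopping probabilities come from \cite{SW}. The syndrome is Hamming's \cite{Hamming}. For block length four it occurs in \cite[Sec.~V]{SW} as the first quantity to be reconciled, and the Winnow protocol \cite{Winnow} discloses it on odd blocks in order to correct errors. Masking a codeword with correlated randomness is due to Maurer \cite{Maurer}. Wiretap codes were used for OT over fading channels in \cite{RDV}, and perfectly private OT from true erasures appears in \cite{WI}.

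\section{Problem Formulation} \label{sec:problem}

Logarithms are to base $2$, binary vectors are added modulo $2$, and $|e|$ is the Hamming weight of $e$. We write $I(\cdot\wedge\cdot)$ for mutual information and $\dvar$ for variational distance. Throughout, $0<q<1$.

The model is that of \cite{AC,SW}. The sender $\PA$ has strings $K_0,K_1\in\{0,1\}^l$ and the receiver $\PB$ has a bit $B$; these are uniform and independent, and $\Bb=B+1$. The parties use the BSC $n$ times, with input $X^n$ and output $Y^n$. They may also toss private coins and talk over a noiseless channel, with transcript $\Pi$. Finally, $\PB$ forms an estimate $\hat K$ from $(Y^n,\Pi,B)$. We measure correctness, security for $\PA$, and security for $\PB$ by
\begin{align*}
\varepsilon &= \Pr(\hat K\neq K_B),\\
\delta_1 &= \dvar(P_{K_{\Bb}Y^n\Pi B},\,P_{K_{\Bb}}\times P_{Y^n\Pi B}),\\
\delta_2 &= \dvar(P_{BK_0K_1X^n\Pi},\,P_B\times P_{K_0K_1X^n\Pi}),
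\end{align*}
respectively. A rate $R$ is achievable if there are protocols with $\liminf_n l/n\ge R$ for which all three tend to zero, and $\COT(q)$ is the supremum of such rates.

Our protocols treat $m=\lfloor n/N\rfloor$ blocks of length $N$ in the same way, so we omit the block index; a superscript $m$ denotes the sequence over all blocks. In each block the input $X$ is uniform on $\FF^N$ and the output is $Y=X+E$, where $E$ has i.i.d.\ Bernoulli$(q)$ entries. Each of $X$ and $Y$, taken alone, is independent of $E$. The events ``$\odd$'' and ``$\even$'' refer to $|E|$, and
\begin{align*}
p:=\Pr(\odd)=\frac{1-(1-2q)^N}{2},
\end{align*}
which is at most $\frac12$ when $N$ is even.

\section{Review of Known Results} \label{sec:review}

We first state the bound to be proved. For linearly independent $g_1,\ldots,g_L\in\FF^N$, let $T$ be the first $t$ such that $g_t\cdot E=1$, with $T=\infty$ if there is none. Let
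\begin{align*}
p_t:=\Pr(T=t\mid T\ge t),\qquad \alpha_t:=p_t\prod_{j<t}(1-2p_j).
\end{align*}
The polarization bound \cite[Eq.~(11)]{SW} is\footnote{In \cite{SW}, the two entropies are written $H(\tilde X_t|\tilde Y_{t,1})$ and $H(\tilde X_t|\tilde Y_{t,0})$. There $\tilde X_t$ is uniform on the subspace orthogonal to $g_1,\ldots,g_t$, and the noise is conditioned on a coset of it, namely $\{T=t\}$ or $\{T>t\}$. The output is therefore independent of the noise, and the two forms agree.}
\begin{align} \label{eq:polar}
\COT(q)\ge\sum_{t=1}^L\frac{\alpha_t}{N}\big(H(E|T=t)-H(E|T>t)\big),
\end{align}
where $N=2^s$, $L<N$, $g_t$ is the $t$th column of $G_N=\big(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\big)^{\otimes s}$, and $p_1,\ldots,p_L\le\frac12$. Since $g_1$ is then the all-one vector, the first term is
\begin{align} \label{eq:f}
f(q):=\frac pN\big(H(E|\odd)-H(E|\even)\big).
\end{align}
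Proposition 1 of \cite{SW} gives a formula for $f$ and shows that $f'(q)\to s$ as $q\downarrow0$, which implies \eqref{eq:slope}.

Next we state the two coding theorems that we use. Section \ref{sec:hamming} needs only the first. Let $W_0,W_1$ be discrete memoryless channels with a common input alphabet, and let $Z_0,Z_1$ be their outputs for a uniform input $A$. Let $K$ be a uniform message of $\lfloor mR\rfloor$ bits, where $R>0$.

\paragraph*{Channel Coding \cite{Shannon}} If $R<I(A\wedge Z_0)$, there are deterministic encoders of length $m$ such that $K$ can be decoded from the output of $W_0$ with error probability tending to zero.

\paragraph*{Wiretap Coding \cite{Wyner,CsK}} If $R<I(A\wedge Z_0)-I(A\wedge Z_1)$, there are randomized encoders with the same decoding guarantee for which the output $Z_1^m$ of $W_1$ satisfies
\begin{align} \label{eq:wiretap}
\dvar(P_{KZ_1^m},\,P_K\times Q^m)\to0,
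\end{align}
where $Q$ is the output distribution of $W_1$ for a uniform input. This form is \cite[Sec.~III-A]{HK} combined with Pinsker's inequality.

\section{Simplification by Hamming Syndrome} \label{sec:hamming}

Let $N=2^s$ with $s\ge1$. Label the coordinates of a block by the elements of $\FF^s$, and define the linear map
\begin{align*}
\sigma:\FF^N\to\FF^s,\qquad \sigma(x):=\sum_{u:\,x_u=1}u.
\end{align*}

\begin{lemma} \label{lem:uniform}
Given that $|E|$ is odd, $\sigma(E)$ is uniform on $\FF^s$.
\end{lemma}
\begin{IEEEproof}
For $a\in\FF^s$, permute the coordinates by $u\mapsto u+a$. This preserves the weight and the distribution of $E$, and it adds $|E|a=a$ to $\sigma(E)$. Hence the conditional distribution of $\sigma(E)$ is invariant under all translations.
\end{IEEEproof}

In Protocol \ref{prot}, $\PB$ requests symbols of the chosen codeword on even blocks, and symbols of the other codeword on odd blocks, where the noise destroys them.

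\begin{algorithm}[t]
\caption{OT by Syndrome Masking} \label{prot}
\begin{algorithmic}[1]
\STATE Using the same code for both, $\PA$ encodes $K_0$ and $K_1$ separately into words $A_0^m$ and $A_1^m$ over $\FF^s$. Steps 2--5 are carried out for each block.
\STATE $\PA$ sends a uniform $X$ over the BSC, and $\PB$ gets $Y$.
\STATE $\PA$ reveals the parity of $X$, so $\PB$ learns that of $E$. If it is odd, $\PB$ sets $V=1$. If it is even, $\PB$ sets $V=0$ with probability $p/(1-p)$, and $V=\bot$ otherwise.
\STATE $\PB$ sends $J=V+B$, where $\bot+B:=\bot$.
\STATE If $J\ne\bot$, $\PA$ sends $A_J+\sigma(X)$. By adding $\sigma(Y)$, $\PB$ obtains $D=A_J+\sigma(E)$. If $J=\bot$, let $D=\bot$.
\STATE $\PB$ decodes $K_B$ from the blocks with $V=0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:hamming}
For $N=2^s$, $s\ge1$, and $0<q<1$,
\begin{align} \label{eq:hamming}
\COT(q)\ge\frac pN\big(s-H(\sigma(E)|\even)\big).
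\end{align}
Every positive rate below the right-hand side is achievable with $\delta_1=\delta_2=0$. In particular, \eqref{eq:slope} holds.
\end{theorem}

\begin{IEEEproof}
\emph{Security for $\PB$.} The labels $V^m$ are i.i.d.\ and depend only on the noise and on the coins of $\PB$. They are therefore independent of $(B,K_0,K_1,X^m)$. Since $\Pr(V=0)=\Pr(V=1)=p$, the same is true of $J^m$. The rest of the transcript is computed by $\PA$, so $\delta_2=0$.

\emph{Security for $\PA$.} The view of $\PB$ is a function of $(B,V^m,D^m,Y^m)$, and $Y^m$ is independent of $(K_0,K_1,B,V^m,D^m)$. Given $(K_0,K_1,B,V^m)$, the symbols $D$ of different blocks are independent. The string $K_{\Bb}$ enters only those with $V=1$, and these are uniform by Lemma \ref{lem:uniform}. Hence $\delta_1=0$.

\emph{Correctness.} The word $A_B^m$ reaches $\PB$ through a memoryless channel. With probability $1-p$ it erases the symbol, and otherwise it adds noise distributed as $\sigma(E)$ given $\even$. Its mutual information for a uniform input is $p(s-H(\sigma(E)|\even))$, so the channel coding theorem gives \eqref{eq:hamming}.

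\emph{Slope.} Fix $s$ and let $q\downarrow0$. Then $p/(Nq)\to1$, and $H(\sigma(E)|\even)\to0$ because $\Pr(E=0|\even)\to1$. Thus $\liminf_{q\downarrow0}\COT(q)/q\ge s$ for every $s$.
\end{IEEEproof}

This completes the proof of \eqref{eq:slope}. By letting $s$ depend on $q$, the same protocol also attains the first-order asymptotics known from \cite{Mergen,KW}.

\begin{corollary} \label{cor:asymptotic}
For $0<q\le\frac14$,
\begin{align*}
\COT(q)\ge q\Big(\log\frac1q-\log\log\frac1q-4\Big).
\end{align*}
Together with the upper bound $h(q)$ of \cite{AC}, this gives $\COT(q)/h(q)\to1$ as $q\downarrow0$.
\end{corollary}
\begin{IEEEproof}
Take $s=\lfloor\log\frac1q-\log\log\frac1q\rfloor\ge1$, so that $Nqs\le1$. We have $p\ge\Pr(|E|=1)\ge Nq(1-Nq)$ and $\Pr(E\ne0|\even)\le2\binom N2q^2\le(Nq)^2$. By Fano's inequality, $H(\sigma(E)|\even)\le1+(Nq)^2s\le2$. Hence the right-hand side of \eqref{eq:hamming} is at least $q(s-Nqs-2)\ge q(s-3)$.
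\end{IEEEproof}

\section{Simplification by Stopping Rule} \label{sec:stopping}

We now obtain \eqref{eq:polar} exactly, from a variant of the same protocol. The polar structure is not needed.

\begin{theorem} \label{thm:polar}
The bound \eqref{eq:polar} holds for every $N$, every $0<q<1$, and all linearly independent $g_1,\ldots,g_L\in\FF^N$ such that $p_1,\ldots,p_L\le\frac12$.
\end{theorem}

\begin{IEEEproof}
In Protocol \ref{prot}, replace $\sigma$ by the identity map, and use a wiretap code over $\FF^N$ with independent randomness for the two strings. Replace Step 3 by the following rule.
\begin{quote}
For $t=1,\ldots,L$: $\PA$ reveals $g_t\cdot X$, so $\PB$ learns $g_t\cdot E$. If it is $1$, $\PB$ stops with $V=1$. If it is $0$, $\PB$ stops with $V=0$ with probability $p_t/(1-p_t)$, and otherwise asks to continue.
\end{quote}
Let $\tau$ be the round in which $\PB$ stops, and let $\tau=V=\bot$ if there is none. We call $(\tau,V)$ the label of the block.

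The coins are independent of $E$. So, given that round $t$ is reached, $E$ has its conditional distribution given $T\ge t$, and the three outcomes of the round have probabilities $p_t$, $p_t$, and $1-2p_t$. Therefore
\begin{align} \label{eq:fair}
\Pr(\tau=t,V=0)=\Pr(\tau=t,V=1)=\alpha_t,
\end{align}
and under these two labels $E$ is conditioned on $T>t$ and on $T=t$, respectively.

The labels are independent of $B$ and of all that $\PA$ generates at the outset. By \eqref{eq:fair}, so is $(\tau,J)^m$, which is all that $\PB$ sends. Hence $\delta_2=0$.

For $v=0,1$, let $W_v$ be the memoryless channel that, on input $a$, outputs the label and, if $V=v$, also $a+E$. For a uniform input,
\begin{align*}
I(A\wedge Z_0)&=\textstyle\sum_t\alpha_t\big(N-H(E|T>t)\big),\\
I(A\wedge Z_1)&=\textstyle\sum_t\alpha_t\big(N-H(E|T=t)\big).
\end{align*}
The difference is $N$ times the right-hand side of \eqref{eq:polar}, which we may assume to be positive. Take a wiretap code for $(W_0,W_1)$ of any smaller positive rate. In the protocol, $\PB$ obtains the output $Z_0^m$ of $W_0$ on $A_B^m$ and the output $Z_1^m$ of $W_1$ on $A_{\Bb}^m$. In particular, $\varepsilon\to0$.

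The view of $\PB$ is a function of $(B,Y^m,Z_0^m,Z_1^m)$. Given the labels, $(B,Y^m,Z_0^m)$ is independent of $(K_{\Bb},Z_1^m)$, because the two codewords are independent and use disjoint blocks. Since the labels are part of $Z_1^m$, it follows that $\delta_1\le\dvar(P_{K_{\Bb}Z_1^m},P_{K_{\Bb}}\times P_{Z_1^m})$. This tends to zero by \eqref{eq:wiretap}.
\end{IEEEproof}

For the polar matrix, the condition $p_t\le\frac12$ was checked in \cite{SW} up to $N=16$. In fact it holds for all $N=2^s$ and $t<N$, by a standard comparison of a subspace with its cosets (cf.~\cite{Sullivan}). Indeed, $\Pr(T>t)-\Pr(T=t)$ is the expectation of $(-1)^{g_t\cdot E}\prod_{j<t}\frac12(1+(-1)^{g_j\cdot E})$, which is the average of $(1-2q)^{|g|}$ over $g\in g_t+\mathrm{span}(g_1,\ldots,g_{t-1})$. This is nonnegative, because the first $N-1$ columns of $G_N$ have even weight.

We next turn to the first term \eqref{eq:f}. The first equality below is a closed form; the second equality and the limit are \cite[Proposition 1]{SW}. The proof is in Appendix \ref{app:formula}.

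\begin{proposition} \label{prop:formula}
Let $N=2^s$. Define
\begin{align*}
\bar p_j:=\frac{1-(1-2q)^{2^j}}2,\qquad \lambda_j:=\log\frac{1-\bar p_j}{\bar p_j}
\end{align*}
and $c_j:=\prod_{k=j+1}^s(1-2\bar q_k)$ for $0\le j\le s$, where $\bar q_k:=\bar p_{k-1}^2/(1-\bar p_k)$. Then
\begin{align*}
f(q)=\frac{\bar p_s}N(c_0\lambda_0-\lambda_s)=\frac{\bar p_s}N\sum_{j=1}^sc_j\big(1-h(\bar q_j)\big),
\end{align*}
and $\lim_{q\downarrow0}f'(q)=s$.
\end{proposition}

The remaining bound in \cite{SW} is a refinement for $N=4$ by interactive key agreement. It is not needed for any of the results above. Appendix \ref{app:four} derives it by running our two protocols one after the other.

\begin{proposition} \label{prop:four}
Let $N=4$, and let $g_1,g_2,g_3$ be the first three columns of $G_4$. Put $r:=\Pr(\sigma(E)=0|\even)$ and $q_j:=q^{2^j}/(q^{2^j}+(1-q)^{2^j})$. Then \eqref{eq:polar} remains true with its first term replaced by\footnote{The three entropies in the bound of \cite[Sec.~V]{SW} equal $2+rh(q_1)$, $H(\sigma(E)|\even)$, and $rh(q_2)$, in that order. As in \cite{KW}, we read the first as conditioned on the erasure output $\tilde Y_{1,1}$.}
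\begin{align*}
\frac p4\big(2+rh(q_1)-H(\sigma(E)|\even)-rh(q_2)\big).
\end{align*}
\end{proposition}

\section{Discussions} \label{sec:discussion}

Theorem \ref{thm:hamming} explains the infinite slope directly: errors occur at rate $q$, and the position of an isolated error is a perfect pad of $s$ bits. For the exact value of \eqref{eq:polar} we used the wiretap coding theorem, which is comparable in depth to the reconciliation and privacy amplification theorems used in \cite{SW}. The gain in that part is that a single code and the symmetry \eqref{eq:fair} replace up to $N-1$ runs of the GEC protocol.

Corollary \ref{cor:asymptotic} is weaker in its second-order term than the bound $h(q)-2q+o(q)$ of \cite{KW}. We do not know whether the latter can be attained with perfect privacy for both parties.

\appendices

\section{Proof of Proposition \ref{prop:formula}} \label{app:formula}

Given that $|E|$ has parity $b$, a word $e$ of that parity has probability $2^{-\lambda_0|e|}/S_b$, where $S_b$ is the normalizing sum. So the conditional entropy is $\log S_b+\lambda_0w_b$, where $w_b=-\frac{d}{d\lambda_0}\log S_b$ is the conditional mean weight. Since $\log(S_0/S_1)=\lambda_s$, we have $w_1-w_0=d\lambda_s/d\lambda_0$ and
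\begin{align*}
\Delta:=H(E|\odd)-H(E|\even)=\lambda_0\frac{d\lambda_s}{d\lambda_0}-\lambda_s.
\end{align*}

Apply these two identities to a block of two bits with crossover probability $\bar p_{j-1}$. It is odd with probability $\bar p_j$. If odd, it is uniform on $\{01,10\}$; if even, it is $11$ with probability $\bar q_j$. Thus
\begin{align*}
\frac{d\lambda_j}{d\lambda_{j-1}}=1-2\bar q_j,\quad 1-h(\bar q_j)=(1-2\bar q_j)\lambda_{j-1}-\lambda_j.
\end{align*}
By the chain rule, $\Delta=c_0\lambda_0-\lambda_s$. Moreover, $c_j(1-h(\bar q_j))=c_{j-1}\lambda_{j-1}-c_j\lambda_j$, and these terms sum to $\Delta$. As $p=\bar p_s$, both formulas follow.

Finally, write
\begin{align*}
\Delta=(c_0-1)\log\frac{1-q}q+\log\frac{p(1-q)}{q(1-p)}.
\end{align*}
Here $c_0$ is a rational function of $q$ with value $1$ at $q=0$, and $p/q$ is a polynomial with value $N$ there. Hence $\Delta\to s$ and $\Delta'=O(\log\frac1q)$ as $q\downarrow0$, and $f'=(p'\Delta+p\Delta')/N\to s$. \hfill$\square$

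\section{Proof of Proposition \ref{prop:four}} \label{app:four}

Split each $K_b$ into two parts $(K_b',K_b'')$, and label the blocks by the rule of Section \ref{sec:stopping}.

\emph{First stage.} On the blocks with $\tau=1$, transfer $K_B'$ by Protocol \ref{prot}, treating all other blocks as discarded. This achieves any rate below $\frac p4(2-H(\sigma(E)|\even))$; if that number is zero, use a fixed codeword. After decoding, $\PB$ knows $\sigma(E)$ on each block labeled $(1,0)$, and announces $U=\mathbf 1[\sigma(E)=0]$. On each block labeled $(1,1)$, $\PB$ announces a fresh Bernoulli$(r)$ bit $U$; this is the dummy message of \cite{SW}. At a vanishing cost in $\varepsilon,\delta_1,\delta_2$, we may analyze the protocol as if $U$ were computed from the true $\sigma(E)$. Include $U$ in the label. The labels are still i.i.d., independent of $B$ and of the variables of $\PA$, and symmetric in $V$. So $B$ remains hidden.

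\emph{Second stage.} Encode $K_b''$ by a wiretap code into $A_b^m$ over $\FF^4$. If $\tau\in\{2,3\}$, $\PA$ sends $A_J+X$ as before. If $\tau=U=1$, $\PA$ sends only its coordinate with index $u=0$, so the noise is the bit $E_0$. There are two cases.
\begin{itemize}
\item If $V=0$, then $E\in\{0000,1111\}$, and $E_0$ is Bernoulli$(q_2)$.
\item If $V=1$, then $E$ is the unit vector at $\sigma(E)$ or its complement. So $E_0=\xi+\mathbf 1[\sigma(E)=0]$, where $\xi=\mathbf 1[|E|=3]$ is Bernoulli$(q_1)$ and independent of $\sigma(E)$.
\end{itemize}
Accordingly, redefine $W_v$ on blocks with $(\tau,V)=(1,v)$. Besides the label, it outputs nothing if $U=0$. If $U=1$, it outputs coordinate $0$ of the input plus $E_0$ (for $v=0$) or plus $\xi$ (for $v=1$). The round $t=1$ now contributes $pr(h(q_1)-h(q_2))$ to $I(A\wedge Z_0)-I(A\wedge Z_1)$, and the other rounds are unchanged. If this difference is not positive, omit the second stage. Otherwise, a wiretap code for this pair gives correctness at any total rate below the claimed one.

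\emph{Security for $\PA$.} Given the labels, $(K_{\Bb}'',Z_1^m)$ is independent of the remaining variables that determine the view of $\PB$. These are $B$, $Y^m$, $K_0'$, $K_1'$, $A_B^m$, the noise on blocks with $V=0$, and $\sigma(E)$ on blocks with $(\tau,V)=(1,1)$. By \eqref{eq:wiretap}, replacing the second-stage word $A_{\Bb}^m$ by fresh uniform symbols therefore changes the joint distribution of $K_{\Bb}$ and the view by $o(1)$. After the replacement, $K_{\Bb}''$ is unused, and the second-stage messages on blocks with $V=1$ are uniform and independent of everything else. Then $K_{\Bb}'$ is perfectly hidden by Lemma \ref{lem:uniform}, as in Theorem \ref{thm:hamming}. Hence $\delta_1\to0$. \hfill$\square$

\end{document}
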